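# REGRESSION RANK SCORES IN HIGH DIMENSIONS ARE NOT DISTRIBUTION-FREE: RECOVERING THE SPARSITY FUNCTION FROM THE SCORES ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ranks of an i.i.d. sample say nothing about its distribution, and regression rank scores serve as their substitute in linear models. We ask what can be learned about the error distribution from the design and the scores when the responses are withheld. For Gaussian designs of growing dimension, its shape can be recovered. For $\ell_1$-penalized scores with $s$ strong signals, an explicit statistic estimates the sparsity function up to scale, uniformly over quantile levels. For the classical scores, a quadratic statistic determines the central quantile function up to location and scale, apart from one explicit family that it determines only up to reflection. Consistency holds from polylogarithmic to nearly linear dimension. On the grid of levels we use, the optimal rate is $N^{-1/2}$ up to logarithms whenever $N\le n^{1/3}$. Here the effective sample size $N$ is $s\log(p\vee n)$ at the usual penalty level and $p$ without a penalty. The main technical result is a martingale representation for the centroids of the interpolated observations.

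**Keywords:** regression rank scores; ancillarity; sparsity function; quantile process; minimax rate.

## 1 Introduction

Rank methods are robust because the law of the ranks does not involve the law of the data. This paper studies how much of that property survives in the linear model

$$Y_i=\beta_0^*+X_i^T\beta^*+u_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are i.i.d. and independent of the $X_i\in\mathbb R^p$. They have distribution function $F$, density $f$, quantile function $Q$ and sparsity function $\varsigma=1/f(Q)$. The regression rank scores at level $\tau$ are

$$\widehat\xi(\tau)=\arg\max\Big\{Y^T\xi:\ \xi\in[0,1]^n,\ \sum_i\xi_i=n(1-\tau),\ \Big\|\frac1n\sum_i\xi_i(X_i-\bar X)\Big\|_\infty\le\lambda\Big\}. \tag{1.2}$$

For $\lambda=0$ these are the scores of Gutenbrunner and Jurečková (1992). For $\lambda>0$ they are the high-dimensional scores of Bradic and Kolar (2017), with the intercept left unpenalized. Without covariates they are equivalent to ordinary ranks.

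Existing theory supports the analogy with ranks. For fixed $p$, linear statistics of the scores have null limits free of $F$ (Gutenbrunner and Jurečková, 1992; Gutenbrunner et al., 1993). Jacobson et al. (2026) obtain Bessel process limits for penalized rank score tests in growing dimension. Bradic and Kolar (2017) appeal to distribution-freeness, and estimate $\varsigma$ by pairing the scores with the responses. The closest result in the other direction is due to Gibbs et al. (2025), who find the limiting empirical distribution of the scores at a single level when $p$ is proportional to $n$. We know of no work that asks whether $F$ can be recovered from the scores, or that bounds the information they contain.

We show that recovery is possible once the effective dimension exceeds a power of $\log n$. The information lies in which observations have fractional scores. Let $\widehat m(\tau)$ be the average of $X_i-\bar X$ over these observations. In the penalized case, let $\widehat v$ have entries $\pm\lambda$ at the tight constraints of (1.2) and zero elsewhere. On a suitable grid $\epsilon=\tau_0<\dots<\tau_K=1-\epsilon$ of mesh $\Delta$, we prove that

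$$\widehat G(t):=\frac{\Delta}{\|\widehat v\|^2}\sum_{\epsilon<\tau_k\le t}\widehat v^T\widehat m(\tau_k)\ \longrightarrow\ \log\frac{\varsigma(t)}{\varsigma(\epsilon)} \tag{1.3}$$

uniformly in $t$. For $\lambda=0$, inner products of centroids at different levels play a similar role. In both cases the scores distinguish normal from Cauchy errors with probability tending to one. A lower bound shows that our rates are optimal up to logarithms for the scores on this grid, in a polynomial range of dimensions.

The heuristic is as follows. Standard Gaussian design points whose errors lie on the hyperplane $u=a+b^Tx$ have density proportional to $\phi(x)f(a+b^Tx)$. Their mean is therefore about $bf'(a)/f(a)$. At a single level this shift can be far smaller than the noise. To detect it we must accumulate it over levels that are as finely spaced as possible, which requires an exact cancellation in the joint law of neighboring fits.

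We start from the finite-sample density of Koenker and Bassett (1978), which Portnoy (2012) used at two levels in fixed dimension. The cancellation comes from a Stein-type integration by parts along a motion of the data that leaves the scores unchanged.

### 1.1 Organization of the Paper

Section 2 introduces a program that covers both kinds of scores. Section 3 gives the martingale representation and Section 4 the estimators. Section 5 treats testing and the lower bound, and Section 6 discusses limitations. Proofs are in Section 7.

### 1.2 Notation

Fix $\epsilon\in(0,1/2)$. Put $\mathcal T=[\epsilon,1-\epsilon]$, $L=\log n$ and $g=(\log\varsigma)'$. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf e_1$ is the first basis vector, and $\phi$ is the standard Gaussian density. Constants depend only on $\epsilon$ and on the constant in condition (D) below, and $n$ is taken large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

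## 2 Preliminaries: tilted rank scores

Let $x_i\sim N(0,I_d)$ be i.i.d. and independent of the errors, with $1\le d<n-1$. Put $z_i=(1,x_i)$, and let $Z_T$ be the matrix with rows $z_i$, $i\in T$. Fix $v\in\mathbb R^d$ and put $\bar v=(0,v)$. With $\rho_\tau$ the check loss, consider

$$\min_{\theta=(a,b)}\ \sum_i\rho_\tau(u_i-z_i^T\theta)+n\bar v^T\theta. \tag{2.1}$$

The choice $v=0$ gives ordinary quantile regression. The choice $v=\lambda\,\mathrm{sign}(\beta_S^*)$ will describe the penalized problem on the support $S$ of $\beta^*$.

A point $\theta$ is optimal if and only if there is $\xi\in[0,1]^n$, equal to 1 at positive residuals and 0 at negative ones, such that

$$\sum_i\xi_iz_i=n(1-\tau)\bar z+n\bar v. \tag{2.2}$$

**Proposition 2.1.** *Fix $\tau$. Almost surely, if (2.1) has a minimizer, then $\theta$ and $\xi$ are unique. Exactly $d+1$ residuals vanish, and these are the observations with $0<\xi_i<1$.*

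We use the grid

$$K=\lceil n/(dL^8)\rceil,\qquad \Delta=(1-2\epsilon)/K,\qquad \tau_k=\epsilon+k\Delta .$$

Let $\theta_k=(a_k,b_k)$ be the solution at $\tau_k$, let $H_k$ be its set of zero residuals, and put $\theta_k^*=Q(\tau_k)\mathbf e_1$. The centered centroid is

$$m_k=\bar x_{H_k}-\bar x .$$

Finally, set

$$N=d+n\|v\|^2,\qquad \delta=\sqrt{N/n},\qquad r=L^2\delta,\qquad \kappa=L^4\delta,\qquad \eta=dL^4/n .$$

## 3 Uniform Martingale Representation

We impose two conditions.

- **(D)** The density $f$ is twice continuously differentiable. For a constant $M$, we have $f,|f'|,|f''|\le M$ on $\mathbb R$ and $f\ge1/M$ on $[Q(\epsilon/2),Q(1-\epsilon/2)]$.
- **(G)** $N\le n/L^{12}$.

They imply $\sqrt\eta\le r$, $\Delta\asymp L^4\eta$ and $\Delta\le\kappa^2\le r\le L^{-4}$.

Let $\mathcal D_k$ consist of $\bar x$, $H_k$ and the labeled observations on or below hyperplane $k$. Put $\mathcal F_k=\sigma(\mathcal D_0,\dots,\mathcal D_k)$. Define $\mathcal B_k$ in the same way from the observations on or above hyperplanes $k,\dots,K$.

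By Lemma 1 below, $\theta_k$ exists and is within $\kappa$ of $\theta_k^*$ w.o.p. In Theorem 3.1, when this fails we set $\theta_k=\theta_k^*$ and $m_k=0$, and record no data at that level. Define the forward and backward drifts

$$\mu_k=\Big\{\frac1{1-\tau_k}-g(\tau_k)\Big\}\frac{b_{k-1}}{\varsigma(\tau_k)}+\frac v{1-\tau_k},\qquad 
\mu_k^-=-\Big\{\frac1{\tau_k}+g(\tau_k)\Big\}\frac{b_{k+1}}{\varsigma(\tau_k)}-\frac v{\tau_k}.$$

**Theorem 3.1.** *Assume (D) and (G). For $1\le k\le K$ and every $\mathcal F_{k-1}$-measurable vector $w$ with $\|w\|\le1$,*

$$\mathbb E\big\|\mathbb E[m_k\mid\mathcal F_{k-1}]-\mu_k\big\|\le C\kappa^2,\qquad \mathbb E(w^Tm_k)^2\le C(d^{-1}+\kappa^2). \tag{3.1}$$

*For $0\le k<K$, the same bounds hold with $\mathcal B_{k+1}$ and $\mu_k^-$ in place of $\mathcal F_{k-1}$ and $\mu_k$.*

Up to logarithms, the drift has size at most $\delta$ and is identified with error $\delta^2$. The proof uses two lemmas.

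**Lemma 1.** *Assume (D) and (G), and let $W_k=n^{-1}\sum_ix_i(\tau_k-1\{u_i<Q(\tau_k)\})$. W.o.p., for every $k$ the solution exists and*

$$\|\theta_k-\theta_k^*\|\le Cr,\qquad \|\theta_k-\theta_{k-1}\|\le C\Delta,\qquad b_k/\varsigma(\tau_k)=W_k-v+O(r^{3/2}).$$

The last assertion is a Bahadur expansion of the familiar kind; compare He and Shao (2000).

**Lemma 2.** *Assume (D) and (G). W.o.p., for all $i$ and $k$,*

$$|z_i^T\theta_k-Q(\tau_k)|\le CLr,\qquad z_i^T(\theta_k-\theta_{k-1})=\varsigma(\tau_k)\Delta\{1+O(1/L)\}.$$

Thus consecutive hyperplanes do not cross at any design point, although only about $dL^8$ observations lie between them. Neocleous and Portnoy (2008) prove non-crossing in fixed dimension on grids of mesh larger than $n^{-1/2}$.

## 4 Sparsity Function Estimation Without the Responses

We consider two regimes for (1.2).

- **(P)** The $X_i$ are i.i.d. $N(0,I_p)$ and $\lambda\ge2\sqrt{\log(p\vee n)/n}$. The support $S$ of $\beta^*$ has size $s\ge1$, and $\min_{j\in S}|\beta_j^*|\ge L^4\lambda$. We take $x_i=X_{i,S}$ and $v=\lambda\,\mathrm{sign}(\beta^*_S)$. Then $d=s$ and $N=s+ns\lambda^2$.
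- **(U)** The $X_i$ are i.i.d. from any nondegenerate Gaussian law, $\lambda=0$, and $\beta^*$ is arbitrary. We take $x_i$ to be the standardized $X_i$, and $v=0$. Then $d=N=p$.

Under (U), affine invariance shows that $\widehat\xi$ equals the score vector of (2.1). The next lemma is the counterpart under (P).

**Lemma 3.** *Assume (D), (G) and (P). With probability $1-O(n^{-6})$, at every grid level, $\widehat\xi$ equals the score vector of (2.1) and the tight inequality constraints on the covariates in (1.2) are exactly those in $S$.*

The scores of (2.1) are unchanged when the errors are shifted or multiplied by a positive constant. At most, therefore, they can determine $\varsigma$ up to a constant factor.

### 4.1 High Dimensional Regression Rank Scores

We read $\widehat v$ and $s$ from the tight constraints at level $\epsilon$. The estimator (1.3), including its grid, is then a function of the design, the scores and $\lambda$.

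**Theorem 4.1.** *Under (D), (G) and (P),*

$$\sup_{t\in\mathcal T}\Big|\widehat G(t)-\log\frac{\varsigma(t)}{\varsigma(\epsilon)}\Big|=O_P\Big(\frac{L^4}{\sqrt N}+L^5\Big(\frac Nn\Big)^{1/4}\Big).$$

At the usual penalty level, $N\asymp s\log(p\vee n)$. The first term decreases as the model grows, and consistency extends to nearly linear sparsity. Integrating $\exp\widehat G$ recovers $Q$ on $\mathcal T$ up to location and scale. No moment of the errors is needed.

### 4.2 Classical Regression Rank Scores

Without a penalty, the direction of the drift is unknown, so we correlate centroids at different levels. Let $I,J\subset(\epsilon,1-\epsilon]$ be disjoint intervals, with $I$ to the left of $J$. With $\widehat\Sigma$ the sample covariance matrix, define

$$\widehat\Gamma(I,J)=-\frac{n\Delta^2}p\sum_{\tau_j\in I}\sum_{\tau_k\in J}\widehat m(\tau_j)^T\widehat\Sigma^{-1}\widehat m(\tau_k).$$

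**Theorem 4.2.** *Under (D), (G) and (U),*

$$\widehat\Gamma(I,J)=\int_I\{1+tg(t)\}\,dt\int_J\{1-(1-t)g(t)\}\,dt+O_P\Big(\frac{L^9}{\sqrt p}+L^{10}\Big(\frac pn\Big)^{1/4}\Big).$$

These results are compatible with the validity of rank score tests. By Lemma 2, on the grid,

$$n^{-1}\sum_i\{\xi_i(\tau)-1+\tau\}\{\xi_i(\tau')-1+\tau'\}=\tau\wedge\tau'-\tau\tau'+O(d/n).$$

So the score process of a new, independent Gaussian covariate has the Brownian bridge covariance in the limit, whatever $F$ is.

## 5 Hypothesis Testing and Optimality

Let $P_F$ denote the law of $(X,\widehat\xi(\tau_0),\dots,\widehat\xi(\tau_K))$.

### 5.1 Distinguishing Error Laws

**Theorem 5.1.** *Assume (P) or (U), with $L^{20}\le N\le n/L^{42}$. Let $F$ and $\widetilde F$ be fixed laws satisfying (D) whose sparsity functions are not proportional on $\mathcal T$. Under (U), assume also that there is no $c\in\mathbb R$ with*

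$$\varsigma(\tau)\propto\tau^{c-1}(1-\tau)^{-c},\qquad \widetilde\varsigma(\tau)\propto\tau^{-c}(1-\tau)^{c-1}\qquad\text{on }\mathcal T. \tag{5.1}$$

*Then $\mathrm{TV}(P_F,P_{\widetilde F})\to1$.*

The two laws in (5.1) are mirror images on $\mathcal T$. For $c=1$ they are the exponential law and its reflection.

### 5.2 A Lower Bound

For $|\gamma|\le\gamma_0(\epsilon)$ small, let

$$F_\gamma(y)=\frac12+\frac{e^{\gamma y}-1}\gamma\qquad\text{for }|y|\le\frac12-\frac\epsilon4,$$

with $F_0(y)=1/2+y$ there. Complete the tails so that (D) holds with one constant $M$.

**Theorem 5.2.** *Under (G) and either (P) or (U),*

$$\mathrm{TV}(P_{F_\gamma},P_{F_0})\le CL^4\sqrt N\,|\gamma|+O(1/n).$$

*Consequently, every estimator of $\log\{\varsigma(1-\epsilon)/\varsigma(\epsilon)\}$ based on the design and the scores on the grid has, for some $F_\gamma$, error at least $cL^{-4}N^{-1/2}$ with probability at least $1/3$.*

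The same conclusion holds for the limit in Theorem 4.2, for fixed $I,J$ with $\int_I\int_J(1-t-t')\,dt'\,dt\ne0$, since this is its derivative at $\gamma=0$. For $N\le n^{1/3}$, the upper and lower bounds therefore agree up to logarithms in both regimes.

## 6 Discussion

Regression rank scores resemble ranks through their linear statistics, while their joint law with the design determines the shape of the errors. Some assumption on the design is necessary. In a one-way layout the scores are functions of within-group ranks, and are exactly distribution-free in every dimension.

Our results have several limits. They use a Gaussian design and, in the penalized case, strong signals. The logarithmic powers are not optimized, and the estimators are meant to measure information rather than to replace estimators that use residuals. The recovery results apply a fortiori to the full score process, but the lower bound covers only the grid. We do not determine the optimal rate for $N>n^{1/3}$, or whether another statistic separates the pairs in (5.1).

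# Supplementary Material

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

**Lemma 4** (Relative deviations; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). *For a class of sets of VC dimension $V\ge1$, with probability at least $1-e^{-t}$, every set $A$ in the class satisfies*

$$|P_nA-PA|\le C\big(\sqrt{\eta_0\,PA}+\eta_0\big),\qquad \eta_0=(V\log n+t)/n .$$

**Lemma 5.** *W.o.p., $\|\bar x\|\le r$ and $\|Z_T\|\le C(d+|T|L+L^2)^{1/2}$ for every $T\subset\{1,\dots,n\}$. In particular, any combination of at most $2d+2$ of the $z_i$ with bounded coefficients has norm $O(dL)$.*

*Proof.* A standard Gaussian $l\times d$ matrix has norm above $\sqrt l+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take $t^2=4lL+L^2$ and use a union bound over the at most $n^l$ sets of size $l$. The bound on $\bar x$ is a Gaussian tail bound. ∎

### 7.2 Proofs for Section 2

*Proof of Proposition 2.1.* The data are almost surely in general position. If a minimizer exists, then some minimizer is a vertex, with exactly $d+1$ zero residuals.

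Fix a candidate set $H$ of zero residuals and the signs of the others. Put $\psi=\xi-(1-\tau)$. Then (2.2) reads

$$Z_H^T\psi_H=n\bar v-\sum_{j\notin H}\psi_jz_j .$$

The right side has a fixed first coordinate. Its other coordinates are nondegenerate Gaussian and independent of $Z_H$. Hence $\psi_H$ has a density on a hyperplane $\{\sum_H\psi_i=\text{const}\}$, and almost surely none of its coordinates equals $\tau$ or $\tau-1$.

There are finitely many candidates, so the vertex solution has $\xi_H\in(0,1)^{d+1}$. Complementary slackness then gives uniqueness of both solutions. ∎

### 7.3 Proofs for Section 3

*Proof of Theorem 3.1.* The backward statement follows from the forward one under the map $(u,\tau,v,\theta,\xi)\mapsto(-u,1-\tau,-v,-\theta,1-\xi)$. We prove the forward statement in four steps.

**Step 1: the conditional density.** On the event of Lemma 2, $\mathcal D_{k-1}$ determines $\mathcal D_j$ for $j<k-1$. To see this, replace the loss at level $\tau_j$ of each observation above hyperplane $k-1$ by its linear branch. The new objective is determined by $\mathcal D_{k-1}$ up to a constant. It agrees with the old one near $\theta_j$, so $\theta_j$ is its unique minimizer.

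Since $\|m_k\|\le2\max_i\|x_i\|$ and $\mu_k$ is bounded, negligible events contribute negligibly to (3.1). We may therefore assume that $w$ is a function of $\mathcal D_{k-1}$.

Write $\tau=\tau_k$, $\theta=(a,b)=\theta_k$, $y_j=z_j^T\theta$ and $y_j^\circ=z_j^T\theta_{k-1}$. When $y_j>y_j^\circ$ for all $j$, the observations above hyperplane $k-1$ split into three sets: $B$ below hyperplane $k$, $H$ on it, and $U$ above it. Fix these sets and $H_{k-1}$. By (2.2), the numbers

$$\alpha'=\sum_H\xi_j=n(1-\tau)-|U|,\qquad \alpha=d+1-\alpha'$$

are then fixed, and lie in $[0,d+1]$.

Change variables from $u_H$ to $\theta$, with Jacobian $|\det Z_H|$, and integrate out $u_B$ and $u_U$. Now condition on $\mathcal D_{k-1}$ and on the linear statistics

$$(x_j-\bar x_H)_{j\in H},\qquad \alpha\bar x_H+\sum_Bx_j,\qquad \alpha'\bar x_H+\sum_Ux_j. \tag{7.1}$$

The last two add up to $\sum_{B\cup H\cup U}x_j$, which is the only function of these $x_j$ recorded by $\mathcal D_{k-1}$.

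The conditioning fixes $\det Z_H$. It also fixes the solutions of (2.2) at both levels, because

$$\sum_H\xi_jx_j+\sum_Ux_j=\sum_H\xi_j(x_j-\bar x_H)+\Big(\alpha'\bar x_H+\sum_Ux_j\Big).$$

Thus optimality imposes no further restriction. On the affine space defined by (7.1), and within the set $\{y_j>y_j^\circ\ \forall j\}$, the conditional density of $(x_B,x_H,x_U,\theta)$ is proportional to

$$q=\prod_{j\in B\cup H\cup U}\phi(x_j)\,\omega_j,\qquad 
\omega_j=\begin{cases}F(y_j)-F(y_j^\circ),&j\in B,\\ f(y_j),&j\in H,\\ 1-F(y_j),&j\in U.\end{cases}$$

**Step 2: integration by parts.** Consider the bounds, for all $j$,

$$\begin{gathered}|y_j-Q(\tau)|\le\kappa,\qquad c\Delta\le y_j-y_j^\circ\le C\Delta,\qquad \|x_j\|\le n,\\ \|\theta-\theta_{k-1}\|\le C\Delta,\qquad \|\theta-\theta_k^*\|+\|\bar x\|\le\kappa,\qquad \|Z_H\|\le CL\sqrt d .\end{gathered}\tag{7.2}$$

By Lemmas 1, 2 and 5, they hold w.o.p. with a factor of three to spare. A product of piecewise linear cutoffs gives a function $\chi\in[0,1]$ that is supported on (7.2), has Lipschitz constant $n^{O(1)}$, and is w.o.p. locally equal to 1. Write $\mathbb E_\chi[\cdot]=\mathbb E[\chi\,\cdot]$.

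Let $V$ be a vector field that preserves (7.1), and put $\mathcal AV=q^{-1}\mathrm{div}(qV)$. Its divergence on the affine space equals its ambient divergence. If $V$ and a function $G$ are $C^1$ and polynomially bounded on (7.2), then

$$\mathbb E_\chi[G\,\mathcal AV+\partial_VG]=-\mathbb E[G\,\partial_V\chi], \tag{7.3}$$

and the right side is negligible. All pointwise estimates below are on (7.2).

Put $\sigma=f'/f$, $h=f/(1-F)$ and $\ell_j=\partial\log\omega_j/\partial y_j$. Then $\ell_j$ equals $f(y_j)/\omega_j$ on $B$, $\sigma(y_j)$ on $H$, and $-h(y_j)$ on $U$. Define

$$R=\sum_B\ell_j,\qquad R_0=n(1-\tau)h(a_{k-1}).$$

Equation (2.2) gives $|B|=n\Delta+O(d)$, so $R\asymp n$. It also gives

$$|U|=n(1-\tau)+O(d),\qquad \bar x_U=\bar x+\frac v{1-\tau}+O(\kappa^2). \tag{7.4}$$

By Taylor's theorem and $\Delta\le\kappa^2$,

$$\sum_Uh(y_j)=|U|\{h(a)+h'(a)\,b^T\bar x_U+O(\kappa^2)\}=R_0+O(n\kappa^2). \tag{7.5}$$

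For the field $V=\partial/\partial a$ we thus have $\mathcal AV=\sum_j\ell_j=R-R_0+O(n\kappa^2)$. If $G$ does not depend on $a$, then (7.3) yields

$$|\mathbb E_\chi[G(R-R_0)]|\le Cn\kappa^2(1+\mathbb E_\chi|G|). \tag{7.6}$$

**Step 3: moving the centroid.** Put $T=\{\alpha'R+\alpha\sum_Uh(y_j)\}/|U|$. Define $V$ by

$$\dot a=0,\qquad \dot b=\alpha w,\qquad 
\dot x_j=\begin{cases}\alpha\ell_jw,&j\in B,\\-Rw,&j\in H,\\(\alpha\ell_j+T)w,&j\in U.\end{cases}$$

This field preserves (7.1). The motion of $b$ contributes $\alpha\sum_j\ell_jw^Tx_j$ to $\mathcal AV$. For $j\in B\cup U$ we have $\omega_j\ell_j=\pm f(y_j)$, so the motion $\alpha\ell_jw$ contributes

$$\alpha\ell_j\{-w^Tx_j+\sigma(y_j)\,w^Tb\}.$$

The terms $\ell_jw^Tx_j$ with $j\in B\cup U$ therefore cancel exactly. Adding the motions $-Rw$ and $Tw$ gives

$$\begin{aligned}\mathcal AV={}&(d+1)R\,w^T\bar x_H-T|U|\,w^T\bar x_U+\alpha\sum_H\sigma(y_j)\,w^Tx_j\\&+w^Tb\,\Big\{\alpha\sum_{B\cup U}\ell_j\sigma(y_j)-R\sum_H\sigma(y_j)-T\sum_Uh(y_j)+\frac\alpha{|U|}\sum_Uh'(y_j)\Big\}.\end{aligned}$$

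Let $\pi=\alpha/(d+1)$ and $\bar R=(1-\pi)R+\pi R_0$. We divide by $d+1$ and estimate the terms.

- By (7.5), $T|U|/(d+1)=\bar R+O(n\kappa^2)$.
- The third term becomes $O(dL)$, which is $O(n\kappa^2)$.
- With $\sigma$ and $h$ evaluated at $Q(\tau)$, the braces become $\pi\sigma(R-R_0)-R\sigma-\bar Rh+O(n\kappa)$. This equals $-\bar R(\sigma+h)+O(n\kappa)$.

At $Q(\tau)$ we have $\sigma+h=\{(1-\tau)^{-1}-g(\tau)\}/\varsigma(\tau)$. Using (7.4), $\|b\|\le\kappa$ and $\|b-b_{k-1}\|\le C\kappa^2$, we obtain

$$\frac{\mathcal AV}{d+1}=R\,w^T\bar x_H-\bar R\,w^T(\bar x+\mu_k)+O(n\kappa^2). \tag{7.7}$$

**Step 4: the two moments.** Take $G=w^Tm_k$ in (7.3). Then $\partial_VG=-R\|w\|^2$, and the right side of (7.7) equals $RG+O(n\kappa)$. Hence

$$\mathbb E_\chi[RG^2]\le Cn/d+Cn\kappa\,\mathbb E_\chi|G|.$$

Since $R\asymp n$, the second bound in (3.1) follows.

Next take $G=1$. The main term of (7.7) equals

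$$R_0\,w^T(m_k-\mu_k)+(R-R_0)\,G_1,\qquad G_1=w^T\bar x_H-(1-\pi)w^T(\bar x+\mu_k).$$

The function $G_1$ does not depend on $a$, and $\mathbb E_\chi|G_1|\le C$ by the bound just proved. So (7.3) and (7.6) give

$$\mathbb E[R_0\,w^T(m_k-\mu_k)]=O(n\kappa^2).$$

The ratio $R_0/n$ is a function of $\mathcal D_{k-1}$ that is bounded above and below, so it can be absorbed into $w$. Taking $w$ in the direction of $\mathbb E[m_k\mid\mathcal F_{k-1}]-\mu_k$ proves the first bound. ∎

*Proof of Lemma 1.* Let $\Psi_n(\theta)=n^{-1}\sum_iz_i1\{u_i<z_i^T\theta\}$, $\Psi=\mathbb E\Psi_n$ and $E_n=\Psi_n-\Psi$. We first show that w.o.p., for all $\theta,\theta'$,

$$\|E_n(\theta)\|\le C\sqrt\eta,\qquad \|E_n(\theta)-E_n(\theta')\|\le C\big(\sqrt{\eta\|\theta-\theta'\|}+\eta\big). \tag{7.8}$$

Apply Lemma 4 with $t=L^2$ to intersections of three half-spaces of $\mathbb R^{d+1}$, for which $\eta_0\le CdL^2/n$. Let $A$ be either $\{u<z^T\theta\}$ or $\{z^T\theta\le u<z^T\theta'\}$. In the second case $PA\le M\|\theta-\theta'\|$. For a unit vector $w$, write

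$$w^Tz\,1_A=\int_0^\infty\big(1\{w^Tz>t\}-1\{-w^Tz>t\}\big)1_A\,dt .$$

The range $t\le L$ contributes $O(\sqrt{\eta\,PA}+\eta)$ to the deviation. For $t>L$ the population contribution is negligible. By Lemma 4, at most $CdL^2$ observations have $|w^Tz_i|>L$. By Lemma 5 they contribute at most $CdL^{5/2}/n\le\eta$. This proves (7.8).

Call $\theta$ an *approximate root at $\tau$* if $\|\Psi_n(\theta)-\tau\bar z+\bar v\|\le\eta$. Put $\theta^*=Q(\tau)\mathbf e_1$, so that $\Psi(\theta^*)=\tau\mathbf e_1$. The matrix $\nabla\Psi(\theta)=\mathbb E[zz^Tf(z^T\theta)]$ is positive semidefinite, and

$$\nabla\Psi(\theta)=I/\varsigma(\tau)+O(\|\theta-\theta^*\|). \tag{7.9}$$

It follows from (7.8) and (7.9) that, when $\|\theta-\theta^*\|\ge Cr$, the component of $\Psi_n(\theta)-\tau\bar z+\bar v$ in the direction of $\theta-\theta^*$ exceeds $r$. So every approximate root is within $Cr$ of $\theta^*$.

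Now consider (2.1), possibly with up to $d+1$ losses replaced by linear functions with slopes in $[-1,1]$. At most $d+1$ residuals vanish at any $\theta$. By Lemma 5, every subgradient equals $n\{\Psi_n(\theta)-\tau\bar z+\bar v\}+O(dL)$. Hence minimizers exist, and all of them are approximate roots.

For an approximate root, (7.8) and (7.9) give

$$(\theta-\theta^*)/\varsigma(\tau)=\tau\bar z-\Psi_n(\theta^*)-\bar v+O(r^{3/2}),$$

whose last $d$ coordinates are the stated expansion. If $D$ is the difference of approximate roots at levels $\tau'$ and $\tau$ with $|\tau'-\tau|\le\Delta$, the same bounds give

$$D/\varsigma(\tau')=(\tau'-\tau)\bar z+O\big(r\|D\|+\sqrt{\eta\|D\|}+\eta\big).$$

Thus $\|D\|\le C(|\tau'-\tau|+\eta)$. Substituting this back,

$$\|D\|\le C\eta\quad\text{if }\tau'=\tau,\qquad D=\varsigma(\tau')\Delta\mathbf e_1+O(\Delta/L^2)\quad\text{if }\tau'=\tau+\Delta. \tag{7.10}$$

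This completes the proof. ∎

*Proof of Lemma 2.* Fix $i$, and let $I$ index the $d$ largest errors other than $u_i$. W.o.p. they all exceed $Q(1-\epsilon/2)$. Let $\Phi_k$ be the objective (2.1) at $\tau_k$ with the observations in $I\cup\{i\}$ deleted. Let $\theta_k^0$ and $\theta_k^\pm$ be the minimizers of least norm of

$$\Phi_k(\theta)\qquad\text{and}\qquad \Phi_k(\theta)-\Big(\tau_k\sum_Iz_j\pm z_i\Big)^T\theta .$$

They are approximate roots, so $\|\theta_k^\pm-\theta_k^0\|\le C\eta$ by (7.10).

Fix a sign. Condition on the errors, on the design points outside $I\cup\{i\}$, and on $t=\tau_k\sum_Ix_j\pm x_i$. This fixes $\theta_k^0$ and $\theta_k^\pm$. Each $x_j$ with $j\in I\cup\{i\}$ is conditionally Gaussian with covariance at most the identity. Its conditional mean has norm at most $\|t\|/(1+d\tau_k^2)$, which is at most $CL$ w.o.p. Therefore, w.o.p.,

$$|z_i^T(\theta_k^\pm-\theta_k^0)|\le CL\eta,\qquad \max_{j\in I}|z_j^T\theta_k^\pm-Q(\tau_k)|\le CLr .$$

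By the second bound, the observations in $I$ have positive residuals at $\theta_k^\pm$. We have $\rho_\tau(y)\ge\tau y$, with equality for $y>0$. So $\theta_k^\pm$ also minimizes $\widetilde\Phi_k(\theta)\mp z_i^T\theta$, where $\widetilde\Phi_k$ omits only observation $i$.

The solution $\theta_k$ minimizes $\widetilde\Phi_k(\theta)-\psi_iz_i^T\theta$, where $\psi_i=\xi_i-1+\tau_k\in(-1,1)$. Adding the optimality inequalities in pairs gives $z_i^T\theta_k^-\le z_i^T\theta_k\le z_i^T\theta_k^+$. Hence

$$|z_i^T(\theta_k-\theta_k^0)|\le CL\eta=O(\Delta/L^3).$$

The $\theta_k^0$ are jointly independent of $x_i$. So w.o.p. $|z_i^Tw|\le CL\|w\|$ for

$$w=\theta_k^0-\theta_k^*\qquad\text{and}\qquad w=\theta_k^0-\theta_{k-1}^0-\varsigma(\tau_k)\Delta\mathbf e_1 .$$

These vectors have norms $O(r)$ and $O(\Delta/L^2)$. A union bound over $i$ and $k$ finishes the proof. ∎

### 7.4 Proofs for Section 4

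*Proof of Theorem 4.1.* By Lemma 3 we may replace $\widehat v^T\widehat m(\tau_k)$ by $v^Tm_k$. Note that $\|v\|\asymp\delta$. Write

$$m_k=(m_k-\mathbb E[m_k\mid\mathcal F_{k-1}])+(\mathbb E[m_k\mid\mathcal F_{k-1}]-\mu_k)+\mu_k. \tag{7.11}$$

By Theorem 3.1 and Doob's inequality, the first two terms contribute to $\widehat G$, uniformly in $t$,

$$O_P\Big(\delta^{-1}\big\{\sqrt{\Delta(d^{-1}+\kappa^2)}+\kappa^2\big\}\Big)=O_P(L^4N^{-1/2}+L^8\delta).$$

By Lemma 1, w.o.p.,

$$\mu_k=g(\tau_k)v+\{(1-\tau_k)^{-1}-g(\tau_k)\}W_k+O(r^{3/2}+\Delta).$$

Since $g$ is Lipschitz, the first term contributes $\int_\epsilon^tg+O(\Delta)$. The second contributes $O_P(N^{-1/2})$, because $\mathbb E|v^TW_k|\le\|v\|/\sqrt n$. The remainder contributes $O(L^3\delta^{1/2}+L^8\delta)$. Finally, (G) gives $L^8\delta\le L^5\delta^{1/2}$. ∎

*Proof of Theorem 4.2.* The statistic is affine invariant, so we may take $X_i=x_i$. If $I$ or $J$ contains no grid point, the claim is trivial. Put $A_I=\Delta\sum_{\tau_j\in I}m_j$ and define $A_J$ likewise. Also put

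$$\widetilde A_I=-\Delta\sum_{\tau_j\in I}\Big\{\frac1{\tau_j}+g(\tau_j)\Big\}\frac{b_j}{\varsigma(\tau_j)},\qquad 
\widetilde A_J=\Delta\sum_{\tau_k\in J}\Big\{\frac1{1-\tau_k}-g(\tau_k)\Big\}\frac{b_k}{\varsigma(\tau_k)}.$$

These have norm $O(\kappa)$. W.o.p. they differ by $O(\Delta)$ from $\Delta\sum_I\mu_j^-$ and $\Delta\sum_J\mu_k$.

Lemma 5 gives $\mathbb E\|m_k\|^2\le CL^2$. By (7.11) and orthogonality of martingale differences, $\|A_I\|+\|A_J\|=O_P(L\kappa)$.

For $\tau_k\in J$, the direction of $A_I$ is $\mathcal F_{k-1}$-measurable. For $\tau_j\in I$, the direction of $\widetilde A_J$ is $\mathcal B_{j+1}$-measurable. Applying Theorem 3.1 forward and then backward gives

$$|A_I^T(A_J-\widetilde A_J)|+|(A_I-\widetilde A_I)^T\widetilde A_J|=O_P\big(L\kappa\,(\kappa p^{-1/2}+\kappa^2)\big).$$

We have $\|\widehat\Sigma^{-1}-I_p\|=O_P(\delta)$ and $\delta^2=p/n$. Therefore

$$\widehat\Gamma(I,J)=-\delta^{-2}\widetilde A_I^T\widetilde A_J+O_P(L^9p^{-1/2}+L^{13}\delta).$$

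By Lemma 1 and $\mathbb E\|W_k\|\le\delta$, replacing each $b_k/\varsigma(\tau_k)$ by $W_k$ costs $O_P(L^3\delta^{1/2}+L^6\delta)$.

Given the errors, the $p$ coordinate pairs of $(W_j,W_k)$ are i.i.d. centered Gaussian, with variances at most $1/n$. For $j<k$, $n$ times their covariance is an average of $n$ bounded i.i.d. variables with mean $\tau_j(1-\tau_k)$. Hence

$$\mathbb E\big|\delta^{-2}W_j^TW_k-\tau_j(1-\tau_k)\big|\le Cp^{-1/2}.$$

What remains is a Riemann sum for the stated integral. By (G), $L^{13}\delta\le L^{10}\delta^{1/2}$. ∎

*Proof of Lemma 3.* We use the primal-dual witness argument of Wainwright (2009). Take intercept $\beta_0^*+a_k$, coefficients $\beta_S^*+b_k$ on $S$, and zero elsewhere.

The law of $b_k$ is invariant under orthogonal maps that fix $v$, and all entries of $v$ have the same modulus. By concentration on the sphere and Lemma 1, w.o.p.

$$\|b_k\|_\infty\le CL\|b_k\|/\sqrt s\le CL^3\lambda .$$

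So the signs on $S$ are those of $\beta^*$.

The vector $\psi=\xi-(1-\tau_k)$ is independent of the columns outside $S$, and $\|\psi\|^2\le n\tau_k(1-\tau_k)\le n/4$. For $j\notin S$,

$$\mathbb P\Big(\Big|n^{-1}\sum_iX_{ij}\psi_i\Big|\ge\lambda\Big)\le2e^{-2n\lambda^2}\le2(p\vee n)^{-8}.$$

A union bound over $j$ and $k$ verifies the optimality conditions of the penalized problem, with strict inequality outside $S$. Any dual optimum must equal $\xi$ off $H_k$ and satisfy (2.2), so it equals $\xi$. ∎

### 7.5 Proofs for Section 5

*Proof of Theorem 5.1.* The error terms in Theorems 4.1 and 4.2 tend to zero. Under (P), some $\widehat G(t)$ has different limits under the two laws, which proves the claim.

Under (U), put $A(t)=(1-t)\{1+tg(t)\}$. Then $t\{1-(1-t)g(t)\}=1-A(t)$. Suppose all limits in Theorem 4.2 agree for $F$ and $\widetilde F$. By continuity,

$$A(t)\{1-A(t')\}=\widetilde A(t)\{1-\widetilde A(t')\}\qquad\text{for }t\le t'\text{ in }\mathcal T.$$

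The set $D=\{A\ne\widetilde A\}$ is relatively open, and it is nonempty because $g\not\equiv\widetilde g$. Taking $t=t'$ shows that $\widetilde A=1-A$ on $D$. Taking $t<t'$ in $D$ then gives $A(t)=A(t')$.

So $A-\widetilde A$ is a nonzero constant on $D$, and $D$ is also closed. Hence $D=\mathcal T$, $A\equiv c$ and $\widetilde A\equiv1-c$. This means $g(t)=(c-1)/t+c/(1-t)$, and the same for $\widetilde g$ with $1-c$ in place of $c$. That is the excluded case (5.1). ∎

*Proof of Theorem 5.2.* By Lemma 3 it suffices to treat (2.1), since the remaining columns of $X$ are independent of it.

**Step 1: a transformation that preserves the scores.** Write $y_{ik}=z_i^T\theta_k$. When these values increase in $k$ for every $i$, the hyperplanes split the sample into consecutive blocks

$$\Pi=(B_0,H_0,B_1,\dots,H_K,B_{K+1}).$$

By (2.2), the scores are a function of $(x,\Pi)$. As in the proof of Theorem 3.1, the density of $(x,\Pi,\theta_0,\dots,\theta_K)$ on this set is a factor that depends only on $(x,\Pi)$, multiplied by

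$$\mathcal L_\gamma(\theta)=\prod_{k=0}^K\prod_{i\in H_k}f_\gamma(y_{ik})\ \prod_{k=0}^{K+1}\prod_{i\in B_k}\{F_\gamma(y_{ik})-F_\gamma(y_{i,k-1})\}.$$

Here $y_{i,-1}=-\infty$ and $y_{i,K+1}=\infty$.

Put $Q_k^\gamma=F_\gamma^{-1}(\tau_k)$ and $\nu_k=(Q_k^\gamma-Q_{k-1}^\gamma)/\Delta$. Define an affine bijection $\theta\mapsto\theta^\gamma$ by

$$\theta_0^\gamma=\theta_0+(Q_0^\gamma-Q_0^0)\mathbf e_1,\qquad \theta_k^\gamma-\theta_{k-1}^\gamma=\nu_k(\theta_k-\theta_{k-1}).$$

It preserves the order of the fitted values. After pulling the $F_\gamma$-law back by this map, its log likelihood ratio against the $F_0$-law is

$$\Lambda(\gamma)=\log\mathcal L_\gamma(\theta^\gamma)-\log\mathcal L_0(\theta)+(d+1)\sum_{k=1}^K\log\nu_k .$$

Let $\Omega$ be the event, under $F_0$, that the conclusions of Lemmas 2 and 5 and the first two bounds of Lemma 1 hold.

**Step 2: bounding $\Lambda$ on $\Omega$.** In this step, $O(\cdot)$ bounds a function of $\gamma$ together with its first two derivatives. A bar on a quantity indexed by $k$ denotes the average of its values at $k-1$ and $k$. Put

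$$\varphi_k=f_\gamma(Q_k^\gamma)=1+\gamma(\tau_k-1/2),\qquad \zeta_k^\gamma=a_k^\gamma-Q_k^\gamma .$$

Then $\nu_k-\nu_{k-1}=O(\Delta)$, $\bar\varphi_k\nu_k=1+O(\Delta^2)$ and $\zeta_k^\gamma-\zeta_{k-1}^\gamma=\nu_k(\zeta_k^0-\zeta_{k-1}^0)$.

Summation by parts shows that $\theta_k^\gamma-Q_k^\gamma\mathbf e_1$ and $z_i^T\theta_k^\gamma-Q_k^\gamma$ are $O(\kappa)$. All fitted values thus stay where $F_\gamma$ is explicit. There, for $y'-y=O(\Delta)$,

$$F_\gamma(y')-F_\gamma(y)=(y'-y)\exp\{\gamma(y+y')/2+O(\Delta^2)\}. \tag{7.12}$$

The Jacobian and the blocks $H_0,B_1,\dots,H_K$ therefore contribute

$$\sum_{k=1}^K(|B_k|+d+1)\log\nu_k+\gamma\sum_{k=0}^K\sum_{H_k}z_i^T\theta_k^\gamma+\gamma\sum_{k=1}^K\sum_{B_k}z_i^T\bar\theta_k^\gamma+O(n\Delta^2).$$

By (2.2) and Lemma 5, the sum of the $z_i$ below hyperplane $k$ is $n\tau_k\bar z-n\bar v+O(dL)$, whether or not $H_k$ is included. The sequences $\theta_k^\gamma$ and $\log\nu_k$ have total variation $O(1)$. Summing by parts, we may replace $\sum_{B_k}z_i$ by $n\Delta\bar z$, $\sum_{H_k}z_i$ by $0$, and $|B_k|+d+1$ by $n\Delta$, at total cost $O(dL)$.

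Next, $\bar z^T\theta_k^\gamma=Q_k^\gamma+\zeta_k^\gamma+O(\kappa^2)$. Applying (7.12) to consecutive quantiles gives $\log\nu_k+\gamma\bar Q_k^\gamma=O(\Delta^2)$. Since $\gamma\Delta=\varphi_k-\varphi_{k-1}$, the contribution above equals

$$n\sum_{k=1}^K(\varphi_k-\varphi_{k-1})\bar\zeta_k^\gamma+O(n\kappa^2).$$

For the end blocks, we have $\sum_{B_0}z_i=n\epsilon\mathbf e_1+O(n\kappa)$, and the same for $B_{K+1}$. By Taylor's theorem they contribute

$$n(\varphi_0\zeta_0^\gamma-\zeta_0^0)-n(\varphi_K\zeta_K^\gamma-\zeta_K^0)+O(n\kappa^2).$$

Adding the last two displays and using the discrete product rule gives

$$\Lambda(\gamma)=n\sum_{k=1}^K(1-\bar\varphi_k\nu_k)(\zeta_k^0-\zeta_{k-1}^0)+O(n\kappa^2)=O(n\kappa^2).$$

**Step 3: total variation.** On $\Omega$ we have $\Lambda(0)=0$ and $|\Lambda''|\le A_n:=CL^8N$. Hence $\Lambda(\gamma)+\Lambda(-\gamma)\ge-A_n\gamma^2$.

Since $e^{\Lambda(\pm\gamma)}$ are likelihood ratios, $\mathbb E_0[1_\Omega e^{\Lambda(\pm\gamma)}]\le1$. The inequality $2+t^2\le e^t+e^{-t}$ then gives

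$$\mathbb E_0[1_\Omega\Lambda(\gamma)^2]\le e^{A_n\gamma^2}-1+2\,\mathbb P_0(\Omega^c).$$

The transformation does not change $(x,\Pi)$. The total variation distance between the two laws of $(x,\Pi)$ is therefore at most

$$\mathbb P_0(\Omega^c)+\mathbb E_0[1_\Omega|\Lambda(\gamma)|].$$

This proves the stated bound when $A_n\gamma^2\le1$, and the bound is trivial otherwise.

Finally, under $F_\gamma$ the target $\log\{\varsigma(1-\epsilon)/\varsigma(\epsilon)\}=\log(\varphi_0/\varphi_K)$ has modulus of order $|\gamma|$. Le Cam's two-point argument with $\gamma=cL^{-4}N^{-1/2}$ completes the proof. ∎
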